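# How Many Bits Does a Belief Propagation Message Need? Complex Rounding and Sharp Thresholds on Ising Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation (BP) tolerates messages of fixed precision when its updates are contractive. We determine the precision required when they are not, for the ferromagnetic Ising model on a complete $k$-ary tree with $n$ leaves and worst-case, bounded, real-valued fields. Let $\theta$ be the edge strength, and write $k\theta=k^\gamma$. To compute the root marginal to a small fixed accuracy, deterministic protocols need $\gamma\log_2 n+O(1)$ bits per edge when $\gamma>0$. With shared randomness, the optimal fixed budget per edge is $(\gamma+o(1))\log_2\log n$ for $0<\gamma<1/2$, and $(\gamma-\frac12+o(1))\log_2 n$ for $\gamma>1/2$. The cost thus changes order at both the uniqueness and the Kesten–Stigum thresholds. The lower bounds allow interaction, and the upper bounds use a single pass of BP. The algorithm rounds real messages to a randomly rotated lattice in the complex plane, which keeps errors unbiased through the nonlinear updates. The same rounding gives a high-probability error bound in which errors add in quadrature, for positive pairwise models with any finite alphabet on any finite graph.

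**Keywords:** belief propagation, quantization, stochastic rounding, communication complexity, Kesten–Stigum threshold

## 1. Introduction

A distributed implementation of belief propagation must encode each message in finitely many bits. The resulting errors enter later messages, and a node far away may feel the combined effect of a very large number of them. How fast must the word length grow with the size of the network?

Ihler, Fisher, and Willsky (2005) gave two analyses of this accumulation. They attach a strength $\theta_{ut}\in[0,1)$ to each edge. In their strict analysis errors add linearly, and a fixed precision suffices when the strengths feeding each message satisfy $\sum\theta_{ut}<1$. Related conditions and refinements are due to Mooij and Kappen (2007) and Shi et al. (2010). Their second analysis (their Proposition 17) assumes that propagated errors are centered and uncorrelated, and adds variances. Its linearization suggests that a fixed precision should suffice under the much weaker condition $\sum\theta_{ut}^2<1$. They offer this as an estimate and not as a guarantee. The obstacle is that a nonlinear update turns centered noise into bias, and biases add linearly.

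We show that for Ising trees the sum of squares does mark a threshold, although a fixed precision is not enough. Between the two conditions, a suitable randomized quantizer needs only order $\log\log n$ bits per edge, while every deterministic method needs order $\log n$. No protocol improves on $\log\log n$. Beyond the second condition, randomized methods also need order $\log n$ bits. We find the leading constant in each of these regimes.

The closest earlier work on the optimal precision of BP concerns observations drawn from the model itself. Jain et al. (2019), settling a conjecture of Evans et al. (2000), showed that bounded message alphabets cannot reconstruct the root of a tree all the way to the threshold of Kesten and Stigum (1966). Hopkins and Li (2024) studied corruptions of such observations. We instead ask for the value of the marginal, for every input. The stochastic BP of Noorshams and Wainwright (2013) sends short messages but averages them over many iterations, whereas our bounds on trees count all the bits that cross an edge. Martingale analyses of stochastic rounding are known for linear algebra (Connolly et al., 2021) and for computations made of sums and products (de Oliveira Castro et al., 2024), and unbiased quantization is standard in distributed averaging (Suresh et al., 2017). The additional difficulty in BP is normalization, which causes both the contraction and the bias.

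Section 2 fixes notation and Section 3 states the main theorem. Section 4 introduces the quantizer, and Section 5 applies it to graphs with cycles. Sections 6 and 7 prove matching upper and lower bounds on trees.

## 2. Graphical Models

Let $(V,\mathcal E)$ be a finite graph, and let $\Gamma_t$ be the set of neighbors of $t$. Each variable takes at most $q$ values, and

$$p(\mathbf x)\propto\prod_{(s,t)\in\mathcal E}\psi_{st}(x_s,x_t)\prod_{t}\psi_t(x_t)$$

with strictly positive potentials.

### 2.1 Belief Propagation

We work with logarithms of messages, taken modulo additive constants. Put

$$F_{ts}(z)(y)=\log\sum_x\psi_{ts}(x,y)e^{z(x)}.$$

Starting from $\ell^0_{ts}=0$, parallel BP computes

$$z^i_{ts}=\log\psi_t+\sum_{u\in\Gamma_t\setminus s}\ell^i_{ut},\qquad \ell^{i+1}_{ts}=F_{ts}(z^i_{ts}),\qquad z^i_t=\log\psi_t+\sum_{u\in\Gamma_t}\ell^i_{ut}. \tag{1}$$

The belief at $t$ is proportional to $\exp z_t^i$. For a real or complex vector $v$, define

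$$\|v\|=\tfrac12\max_{x,x'}|v(x)-v(x')|.$$

For real $v$, this is the logarithm of the *dynamic range* of $e^v$ used by Ihler et al. (2005). Following them, we set

$$d(\psi_{ts})^2=\frac{\max\psi_{ts}}{\min\psi_{ts}},\qquad \theta_{ts}=\frac{d(\psi_{ts})^2-1}{d(\psi_{ts})^2+1}.$$

### 2.2 Ising Trees

The sharp results concern the complete $k$-ary tree of depth $h$, with $k\ge2$, root $o$, and $n=k^h$ leaves. The variables take values $\pm1$, every edge has potential $e^{\beta xx'}$ with $\beta>0$, and node $v$ has potential $e^{a_vx}$. The *fields* $a_v\in[-1,1]$ represent local observations. Here $\theta=\tanh\beta$. Identifying the vector $(z,-z)$ with the scalar $z$, the upward pass of BP is

$$z_v=a_v+\sum_{u\text{ child of }v}f(z_u),\qquad f(z)=\operatorname{artanh}(\theta\tanh z). \tag{2}$$

The root marginal is $p(x_o=1)=(1+\tanh z_o)/2$. We put

$$\gamma=\frac{\log(k\theta)}{\log k}.$$

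Thus $\gamma=0$ is the uniqueness threshold $k\theta=1$, and $\gamma=1/2$ is the Kesten–Stigum threshold $k\theta^2=1$.

### 2.3 Protocols

Each node knows the tree, $\beta$, and its own field. In a *$b$-bit protocol*, at most $b$ bits cross each edge in total, in either direction and in any number of rounds. A transmitted bit is a measurable function of the sender's field, the bits it has seen, and shared randomness that is independent of the fields. The direction of the next bit on an edge is determined by the earlier bits on that edge and the shared randomness. Timing carries no information, and local computation is unrestricted.

Let $b_{\rm rand}$ be the least $b$ for which some protocol lets the root estimate $z_o$ within $\varepsilon$ with probability at least $0.9$, for every choice of fields. Let $b_{\rm det}$ be the corresponding number for protocols without randomness.

## 3. Overview of Results

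**Theorem 1 (Optimal word length).** *Fix $k\ge2$ and $\theta\in(0,1)$. There is $\varepsilon_0(k,\theta)>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0)$, the following hold on Ising trees as $n\to\infty$.*

| Regime | $b_{\rm det}$ | $b_{\rm rand}$ |
|---|---|---|
| $\gamma<0$ | $O(1)$ | $O(1)$ |
| $0<\gamma<1/2$ | $\gamma\log_2n+O(1)$ | $(\gamma+o(1))\log_2\log n$ |
| $\gamma=1/2$ | $\gamma\log_2n+O(1)$ | $\Theta(\log\log n)$ |
| $\gamma>1/2$ | $\gamma\log_2n+O(1)$ | $(\gamma-\frac12+o(1))\log_2n$ |

*All the upper bounds are attained by sending one fixed-length message from each node to its parent.*

The first row and the deterministic upper bounds follow from the analysis of Ihler et al. (2005). The rest depends on three ideas.

1. An error whose law is invariant under complex rotations causes no bias in any holomorphic function. BP is holomorphic near the real domain, so such errors form a martingale, even on a graph with cycles (Theorem 5).
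2. A subtree of constant size can hide the sign of its own output from any protocol with few bits. This reduces the communication problem to estimation from randomly erased inputs (Theorem 9).
3. Beyond uniqueness, the root belief can be controlled by parities of about $\log n$ weak inputs. A single erasure destroys such a parity, and this gives the $\log\log n$ lower bound (Theorem 14).

For loopy BP run for $T$ iterations on regular graphs of large girth, the three orders of growth become $1$, $\log T$ and $T$ (Corollary 15).

## 4. Isotropic Message Errors

### 4.1 Motivation

A small centered real error $e$ shifts the mean of $f(z+e)$ by about $f''(z)E[e^2]/2$. A complex error can have $E[e^j]=0$ for every $j\ge1$. We call a complex random vector $e$ *isotropic* if $\zeta e$ has the same law as $e$ for every complex $\zeta$ with $|\zeta|=1$.

**Lemma 2.** *Let $e$ be isotropic with $\|e\|\le\delta$. If $g$ is holomorphic in a neighborhood of $\{v:\|v\|\le\delta\}$, then $E[g(e)]=g(0)$.*

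*Proof.* Replace $e$ by $\zeta e$ with $\zeta$ independent and uniform on the unit circle. For fixed $e$, apply the mean value property to $\zeta\mapsto g(\zeta e)$. □

Isotropic errors can be produced with finitely many bits. Let $U$ be uniform on the unit square of $\mathbb C$, and let $\zeta$ be independent and uniform on the unit circle. A *random lattice of mesh $\delta$* is the set $\delta\zeta(\mathbb Z+\mathrm i\mathbb Z+U)$. The sender and receiver share a fresh lattice for each number transmitted.

**Lemma 3.** *Let $B\ge1\ge\delta>0$. A vector $w\in\mathbb C^q$ with $\|w\|\le B$ can be transmitted, modulo constants, in $2(q-1)(\log_2(B/\delta)+O(1))$ bits, with an isotropic error satisfying $\|e\|\le\delta$.*

*Proof.* Normalize the first coordinate to zero, and round each other coordinate to the nearest point of its own random lattice. Given $\zeta$, the error in that coordinate is uniform on a centered square of side $\delta$ rotated by $\zeta$. Its law is therefore rotation invariant, and its modulus is at most $\delta$. The chosen point lies in the disc of radius $2B+\delta$. This disc contains $O(B^2/\delta^2)$ lattice points, which both parties can list. □

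Subtractive dither is classical (Schuchman, 1964), and Kobus et al. (2024) combined it with random rotations to simulate Gaussian channels. Complex noise has been used in statistics to cancel the bias of nonlinear functions (Stefanski, 1989). Here the rounding error is itself the complex noise, and it is carried through the whole computation.

### 4.2 Contraction for Complex Messages

We next show that BP contracts at almost its usual rate near the real domain. Rugh (2010) gives a general complex extension of the contraction theory of Birkhoff (1957). The estimate we need has a short direct proof.

**Theorem 4.** *Let $0<\kappa\le1/2$ and $S_\kappa=\{z:\|\operatorname{Im}z\|\le\kappa\}$. The map $F=F_{ts}$ is holomorphic in a neighborhood of $S_\kappa$, and for $z,z'\in S_\kappa$,*

$$\|F(z)-F(z')\|\le(1+3\kappa)\,\theta_{ts}\,\|z-z'\|.$$

*In particular, $\|F(z)\|\le\log d(\psi_{ts})+2$ on $S_\kappa$.*

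*Proof.* Add a constant to $z$ so that $\phi=\operatorname{Im}z$ satisfies $|\phi(x)|\le\kappa$ for all $x$. Each sum defining $F$ then has positive real part, so its principal logarithm is holomorphic.

Let $p_y$ be the probability distribution proportional to $\psi_{ts}(\cdot,y)e^{\operatorname{Re}z}$. The derivative of $F(z)(y)$ in direction $v$ is $\Psi(p_y)$, where

$$\Psi(p)=E_p[e^{\mathrm i\phi}v]\,/\,E_p[e^{\mathrm i\phi}].$$

At real arguments the derivative of $F$ has norm at most $\theta_{ts}$ (Ihler et al., 2005, Theorem 8). Applied to indicator vectors, this says that any $p_y$ and $p_{y'}$ are within total variation distance $\theta_{ts}$.

Along the segment from $p_{y'}$ to $p_y$, the derivative of $\Psi$ at $p$ is $\sum_x(p_y(x)-p_{y'}(x))g(x)$, where

$$g(x)=e^{\mathrm i\phi(x)}\,\frac{v(x)-\Psi(p)}{E_p[e^{\mathrm i\phi}]}.$$

Its modulus is at most $2\theta_{ts}\|g\|$. We have $|E_p[e^{\mathrm i\phi}]|\ge\cos\kappa$, so $|v(x)-\Psi(p)|\le2\|v\|/\cos\kappa$. Also $|e^{\mathrm i\phi(x)}-e^{\mathrm i\phi(x')}|\le2\kappa$. Hence

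$$\|g\|\le\Big(\frac1{\cos\kappa}+\frac{2\kappa}{\cos^2\kappa}\Big)\|v\|\le(1+3\kappa)\|v\|.$$

This bounds the derivative of $F$ on the convex set $S_\kappa$. For the last claim, compare $z$ with $\operatorname{Re}z$, where $\|F\|\le\log d(\psi_{ts})$. □

## 5. Applying Isotropic Errors to Graphs with Cycles

Run (1) over the complex numbers for $T$ iterations, and transmit every message by Lemma 3. We mark the resulting quantities with hats. A node whose input leaves $S_\kappa$ encodes the zero vector instead. Each node reports the belief proportional to $\exp\operatorname{Re}\hat z_t^i$.

Define a matrix $A$, indexed by directed edges, by $A(ts,ut)=(1+3\kappa)\theta_{ts}$ for $u\in\Gamma_t\setminus s$, with all other entries zero. Let

$$K^2=\max_{t\in V}\ \sum_{j=0}^{T-1}\ \sum_{\alpha}\Big(\sum_{u\in\Gamma_t}A^j(ut,\alpha)\Big)^2, \tag{3}$$

where $\alpha$ ranges over directed edges. A worst-case analysis gives the same sum without the squares.

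**Theorem 5 (Errors add in quadrature).** *For $0<2\varepsilon\le\kappa\le1/2$ and all positive single-node potentials,*

$$P\Big(\max_{t\in V,\ i\le T}\|\hat z_t^i-z_t^i\|>\varepsilon\Big)\le2q^2(|V|+2|\mathcal E|)\,T\exp\Big(-\frac{\varepsilon^2}{4\delta^2K^2}\Big).$$

*Proof.* We may assume $\delta K\le\varepsilon$, since otherwise the bound exceeds one. Number the rounding errors $e_1,e_2,\dots$ in order of iteration. Given its predecessors, each is isotropic. Let $\mathcal Z$ consist of the $(|V|+2|\mathcal E|)T$ quantities $z_t^i$ and $z_{ts}^i$ with $1\le i\le T$. For $z\in\mathcal Z$, let $z[j]$ be its value when the first $j$ errors are kept and all later ones are set to zero. Thus $z[0]$ is the exact value. Let $\tau$ be the first $j$ at which $\|z[j]-z[0]\|>\varepsilon$ for some $z\in\mathcal Z$.

Suppose that $j\le\tau$, and that $e_j$ occurs on edge $\alpha$ at iteration $i'$. Give $e_j$ an arbitrary value of norm at most $\delta$. We claim that at iteration $i\ge i'$, the message on each edge $\alpha'$ moves by at most $\delta A^{i-i'}(\alpha',\alpha)$. This is clear for $i=i'$. If it holds at iteration $i$, then each member of $\mathcal Z$ at node $t$ and iteration $i$ moves by at most

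$$c_j=\delta\sum_{u\in\Gamma_t}A^{i-i'}(ut,\alpha)\le\delta K\le\varepsilon.$$

It stays within $2\varepsilon$ of a real vector, and so lies in $S_\kappa$. Theorem 4 then gives the claim at iteration $i+1$.

It follows that $z[j]$ is holomorphic in $e_j$ near the closed ball of radius $\delta$. By Lemma 2, the stopped process $z[\min(j,\tau)]$ is a martingale. Its increments have norm at most $c_j$ (with $c_j=0$ if $i'>i$), and $\sum_jc_j^2\le\delta^2K^2$.

If $\tau$ is finite, the real or imaginary part of some half-difference of two coordinates has moved by more than $\varepsilon/\sqrt2$. There are at most $q^2|\mathcal Z|$ such real martingales. Azuma's inequality bounds the probability for each by $2\exp(-\varepsilon^2/(4\delta^2K^2))$. □

The theorem does not require BP to converge or to have a unique fixed point. Correlations caused by cycles are accounted for in (3), where the contributions of different walks from the same error are added before squaring.

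**Corollary 6.** *Suppose that the graph is a tree or has girth greater than $2T$, and that*

$$\max_{t,\ s\in\Gamma_t}\ \sum_{u\in\Gamma_t\setminus s}\theta_{ut}^2\le\lambda<1.$$

*For $\varepsilon\le\varepsilon_0(\lambda)$, messages of*

$$(q-1)\big(\log_2\log(q|V|T)+2\log_2(1/\varepsilon)+O(1)\big)$$

*bits keep all log-beliefs within $\varepsilon$ of exact BP for $T$ iterations, with probability at least $0.9$. The $O(1)$ term depends only on $\lambda$, the maximum degree, and $\max d(\psi_{ts})$.*

*Proof.* Choose $\kappa$ with $(1+3\kappa)^2\lambda<1$. Each inner sum in (3) involves at most one walk. Thus $K^2$ is a sum over walks of products of squared entries of $A$, and a convergent geometric series bounds it. Solve for $\delta$ in Theorem 5 and apply Lemma 3. □

## 6. Upper Bounds on Ising Trees

Corollary 6 gives the right order of growth when $0<\gamma<1/2$. To get the right constant, we make the imaginary parts cheap to transmit and bound their tails more carefully.

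### 6.1 A Variable Mesh

Choose $0<\kappa\le1/4$ so that

$$\vartheta=(1+\kappa)^2(1+3\kappa)\theta<1,$$

and let $0<\delta\le\kappa/4$. Let $\tilde f$ be the map that clips the imaginary part of its argument to $[-\kappa,\kappa]$ and then applies $f$. By Theorem 4, $\tilde f$ is $(1+3\kappa)\theta$-Lipschitz on $\mathbb C$. It commutes with conjugation and is holomorphic on $|\operatorname{Im}z|<\kappa$.

Node $u$ adds its field to its incoming messages to get $\hat z_u$, and computes $w=\tilde f(\hat z_u)$. It finds the least integer $i\ge0$ with $|\operatorname{Im}w|\le4^i\kappa\delta$. It then sends $i$ and the nearest point to $w$ in a random lattice of mesh $2^i\kappa\delta$. Given $w$, the error $e_u$ is isotropic. When $i\ge1$ the mesh is at most $2\sqrt{\kappa\delta|\operatorname{Im}w|}$, so in all cases

$$|e_u|\le\delta+\kappa|\operatorname{Im}w|. \tag{4}$$

For a given $i$, the value $w$ lies in a rectangle of width $2\beta+2$ and height $2\cdot4^i\kappa\delta$. Comparing areas shows that $O(1/(\kappa\delta))$ lattice points can be chosen. Since $|\operatorname{Im}w|\le\kappa$, there are $O(\log(1/\delta))$ possible values of $i$. The word length is therefore at most

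$$\log_2\frac1{\kappa\delta}+\log_2\log\frac1\delta+O(1). \tag{5}$$

### 6.2 Error at the Root

Put $\sigma_j^2=(k\delta^2/\kappa)\sum_{i=0}^{j-1}(k\vartheta^2)^i$.

**Theorem 7.** *If the integer $r\ge0$ satisfies $k\delta\sum_{i=0}^{r-1}(k\vartheta)^i\le\kappa/4$, then for all fields,*

$$P(|\hat z_o-z_o|>\varepsilon)\le\frac{2k^2\delta^2}{\varepsilon^2}\sum_{i=0}^{h-1}(i+1)(k\vartheta^2)^i+8n^2\exp\Big(-\frac{\kappa^2}{64\,\sigma_h^2\,(k\vartheta^2)^r}\Big). \tag{6}$$

*Proof.* List the non-root nodes as $u_1,u_2,\dots$, with descendants before ancestors. In *run $j$*, the nodes $u_1,\dots,u_j$ quantize, and all others send $\tilde f(\hat z_u)$ exactly. All runs use the same lattices.

We first bound $Y_v=\operatorname{Im}\hat z_v$ in an arbitrary run. The messages from the children of $v$ are independent. Their imaginary parts are symmetric, because conjugating all lattices in a subtree preserves their law and conjugates the message. By (4), the imaginary part sent by child $u$ has modulus at most $\vartheta|Y_u|/(1+\kappa)+\delta$. So for $\lambda\ge0$,

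$$E[e^{\lambda Y_v}]\le\prod_uE\Big[\cosh\Big(\frac{\lambda\vartheta|Y_u|}{1+\kappa}+\lambda\delta\Big)\Big]. \tag{7}$$

Since $\log\cosh x$ is convex and lies in $[0,x^2/2]$, we have $\cosh(x+y)\le\cosh((1+\kappa)x)\,e^{y^2/\kappa}$. Inserting this in (7) and using induction gives, for $v$ at height $j$,

$$\log E[e^{\lambda Y_v}]\le\lambda^2\sigma_j^2,\qquad\text{and hence}\qquad E[Y_v^2]\le2\sigma_j^2. \tag{8}$$

Let $\Lambda(\lambda)$ be the maximum of $\log E[e^{\lambda Y_v}]$ over all nodes and runs. Using $\cosh(x+y)\le e^{|y|}\cosh x$ in (7) gives $\Lambda(\lambda)\le k\lambda\delta+k\Lambda(\vartheta\lambda)$. Apply this $r$ times and then apply (8):

$$\Lambda(\lambda)\le\lambda\kappa/4+\lambda^2\sigma_h^2(k\vartheta^2)^r.$$

There are at most $2n$ nodes and $2n$ runs. By Chernoff's bound, the probability that $|Y_v|>\kappa/2$ for some node in some run is at most the second term of (6).

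Now let $G_j$ be the event that $|Y_v|\le\kappa/2$ for all $v$ in run $j-1$. Let $\Delta_j$ be the change in $\hat z_o$ from run $j-1$ to run $j$. The ancestors of $u_j$ do not quantize in either run. So if $u_j$ has depth $l$, then $|\Delta_j|\le\vartheta^{l-1}|e_{u_j}|$.

On $G_j$, the right side of (4) is less than $\kappa/2$. Any error of that size leaves all ancestors inside the strip where $\tilde f$ is holomorphic. By Lemma 2, the variables $\mathbf 1_{G_j}\Delta_j$ are martingale differences. From (4) and (8),

$$E\Big|\sum_j\mathbf 1_{G_j}\Delta_j\Big|^2\le\sum_{l=1}^hk^l\vartheta^{2(l-1)}\big(2\delta^2+4\kappa^2\sigma_{h-l}^2\big)\le2k^2\delta^2\sum_{i=0}^{h-1}(i+1)(k\vartheta^2)^i.$$

When all the $G_j$ hold, the sum of the martingale differences equals $\hat z_o-z_o$. Chebyshev's inequality finishes the proof. □

*Proof of the upper bounds in Theorem 1.* Deterministic rounding of real messages with error $\delta$ gives a root error of at most $k\delta\sum_{i<h}(k\theta)^i$. This proves the first row and the upper bounds on $b_{\rm det}$.

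For the other entries, the root outputs $\operatorname{Re}\hat z_o$. Put $\gamma'=\log(k\vartheta)/\log k$, which tends to $\gamma$ as $\kappa\to0$.

If $0<\gamma<1/2$, fix $\kappa$ so that $k\vartheta^2<1$. Take $\delta=c(k\vartheta)^{-r}$ with a small constant $c$. The condition of Theorem 7 holds, and $\sigma_h^2(k\vartheta^2)^r=O(k^{-r})$. Choose the least $r$ with $k^r\ge C\log n$, for a large constant $C$. Both terms in (6) tend to zero, and (5) is $(\gamma'+o(1))\log_2\log n$.

If $\gamma>1/2$, fix $\kappa$ and take $r=0$ and $\delta=h^{-2}(k\vartheta^2)^{-h/2}$. Then $\sigma_h^2=O(h^{-4})$, both terms in (6) tend to zero, and (5) is $(\gamma'-\frac12+o(1))\log_2n$. In these two cases, letting $\kappa\to0$ gives the stated constants.

If $\gamma=1/2$, take $\kappa=1/h$, $\delta=h^{-3}$ and $r=0$. Then $(k\vartheta^2)^h=O(1)$ and $\sigma_h^2=O(h^{-4})$. Again (6) tends to zero, and (5) is $O(\log h)$. □

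## 7. Lower Bounds

Throughout this section $\gamma>0$ and $L=2^b$. Constants $c,C,c_0,\dots$ are positive and depend only on $k$ and $\theta$ unless marked otherwise. The unnumbered ones may change from line to line.

We merge all non-leaf nodes into one *center*, which can only help the protocol. We also pad the conversation with each leaf to exactly $b$ bits. For fixed shared randomness, each leaf edge then has at most $L$ transcripts. Each transcript determines the set of leaf inputs consistent with it, and this set does not depend on the center's inputs.

### 7.1 Hiding a Value in a Subtree

Fix $r\ge3$ and put $R=k^r$. A *gadget* is a subtree of height $r+1$, so it has $R$ nodes at height one. Given $x,y\in\mathbb R^R$ and $a\in\mathbb R$, assign its fields as follows.

- One leaf below the $i$th node at height one has field $f^{-1}(x_i)$.
- The $i$th node at height one has field $1/k+y_i$.
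- Each node at height two has field $-kf(1/k)$.
- The top node has field $a$, and all remaining fields are zero.

The value of (2) at the top is $a+\Phi(x+y)$ for a smooth function $\Phi$ with $\Phi(0)=0$ and positive partial derivatives. Since $f'(0)=\theta$ and $f''(0)=0$, the Hessian of $\Phi$ at zero is $\theta^{r-1}f''(1/k)I$, which is nonsingular.

Fix a small closed cube $Q$ around zero and a smooth probability density $p$ supported in $Q$. To *plant* a value $\xi\in[-\frac12,\frac12]$, draw $x$ and $y$ independently from $p$ and set

$$a=\xi-\Phi(x+y).$$

The top value is then exactly $\xi$. We take $Q$ small enough that all fields lie in $[-1,1]$ and the Hessian is nonsingular on $Q+Q$. The center knows $(y,a)$, and it can simulate the leaves with zero field.

**Lemma 8.** *Fix deterministic rules for the leaves of a gadget, and any deterministic strategy for a center that knows $(y,a)$. Let $\tau$ be the tuple of transcripts. The laws of $(y,a,\tau)$ under planted values $\xi$ and $\xi'$ are within total variation distance*

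$$C_r\,|\xi-\xi'|\,L^{R/(R-2)},$$

*where $C_r$ depends only on $k$, $\theta$ and $r$.*

*Proof.* See Appendix A. □

Nonlinearity is essential here. If $\Phi$ were a sum, the leaves could reveal a small $\xi$ by sending their inputs modulo a small number.

### 7.2 Reduction to Erasures

Let $m=h-r-1$. Plant values $\xi_v$ in the $k^m$ gadgets whose tops are at depth $m$, using independent randomness, and set all fields above them to zero. The root value is then $H_m(\xi)$, where $H_m$ denotes $m$ levels of (2) with zero fields, started from the values $\xi$.

**Theorem 9.** *Let $0<\eta\le1/2$ and*

$$\rho=\min\{1,\ 2C_r\,\eta\,L^{R/(R-2)}\}. \tag{9}$$

*For $\xi\in\{0,\eta,-\eta\}^{k^m}$, consider an observer who is told which entries are zero, and who sees each other entry independently with probability $\rho$. If a $b$-bit protocol estimates $z_o$ within $\varepsilon$ with probability at least $0.9$ for all fields, then the observer can estimate $H_m(\xi)$ within $\varepsilon$ with probability at least $0.9$ for every such $\xi$.*

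The proof uses a coupling of interactive systems from cryptography (Maurer et al., 2007; Lanzenberger and Maurer, 2020). We include the argument.

*Proof.* The observer draws the shared randomness, which we now fix. Consider one gadget and one value of $(y,a)$. A *position* $\pi$ is a sequence of exchanges between the center and the gadget's leaves. A *move* of the center either sends a specified bit to a leaf or reads a bit from a leaf, so it has one or two successor positions. A *flow* is a nonnegative function $w$ on positions such that, for every move available at $\pi$, the values at the successors of that move sum to $w(\pi)$.

Let $w_\pm(\pi)$ be the density of $(y,a)$ on the event that $x$ is consistent with $\pi$, when $\pm\eta$ is planted. For almost every $(y,a)$, these are flows. Define $u=\min(w_+,w_-)$ at final positions. Elsewhere, let $u(\pi)$ be the minimum over moves of the sum of $u$ at the successors. Backward induction gives $u\le w_\pm$.

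The minimizing moves form a strategy for the center. The value $u(\emptyset)$ is the sum of $\min(w_+,w_-)$ over the final positions of this strategy. Lemma 8 therefore gives $\int u(\emptyset)\,dy\,da\ge1-\rho$.

Set $w_0(\emptyset)=u(\emptyset)$. Going forward, for each move divide $w_0(\pi)$ among its successors in proportion to their values of $u$. This defines a flow with $w_0\le u$. Scale it down by a constant so that $\int w_0(\emptyset)\,dy\,da=1-\rho$. Then $w_\pm-w_0$ are flows of total mass $\rho$.

After normalization, a family of flows describes a random responder. It draws $(y,a)$ with density $w(\emptyset)$, and answers each move by passing to the successor $\pi'$ with probability $w(\pi')/w(\pi)$. The density of any history of the whole protocol is the product of the gadgets' flows, times the indicator that the center followed its rules. We may therefore expand $w_\pm=w_0+(w_\pm-w_0)$ in each factor. Each gadget then acts, independently with probability $1-\rho$, as a responder that does not depend on its sign.

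The observer uses this responder for the erased entries, the responder given by $w_\pm-w_0$ for the visible entries, and actual gadgets for the zero entries. The simulated output has exactly the law of the protocol's output. □

### 7.3 Sensitivity of the Root

The function $f$ is odd and increasing, is concave on $[0,\infty)$, and has bounded second derivative. Direct differentiation gives $\theta(1-z^2)\le f'(z)\le\theta$.

**Lemma 10.** *The function $H_m$ has the following properties.*

*(a) $\theta^m(1-\sum_uz_u^2)\le\partial_vH_m\le\theta^m$, where $u$ ranges over the non-root nodes on the path from $v$ to the root.*

*(b) For independent inputs, $\operatorname{Var}H_m\le\theta^{2m}\sum_v\operatorname{Var}\xi_v$.*

*(c) Let $\nu_0,\nu_1$ be laws on $[-B,B]$, and let $M(\lambda)$ be the mean of $H_m$ for independent inputs of law $(1-\lambda)\nu_0+\lambda\nu_1$. Then*

$$|M(\lambda)-M(0)-\lambda M'(0)|\le C\lambda^2B^2(k\theta)^{2m}.$$

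*Proof.* Part (a) follows from the chain rule. Part (b) follows by induction from $\operatorname{Var}f(Z)\le\theta^2\operatorname{Var}Z$. For (c), let $D_m=\sum_{u,v}\sup|\partial_u\partial_vH_m|$. Then $D_0=0$ and $D_{m+1}\le k\theta D_m+C(k\theta)^{2m}$. Since $k\theta>1$, this gives $D_m\le C(k\theta)^{2m}$. Finally, $M''$ is a sum over $u\ne v$ of expected mixed differences in the coordinates $u$ and $v$, so $|M''|\le4B^2D_m$. □

**Theorem 11 (Deterministic protocols).** *For $\varepsilon<\varepsilon_0(k,\theta)$, we have $b_{\rm det}\ge\gamma\log_2n-O(1)$.*

*Proof.* Draw each leaf message $x_i=f(a_i)$ uniformly from a grid of $2L$ equally spaced points in $[0,\min\{f(1),1/k\}]$. Give each node at height one the field that cancels the sum of its children's messages, and set all higher fields to zero.

Call a leaf *ambiguous* if at least two grid points are consistent with its transcript. At most $L$ grid points can be singled out by a transcript, so each leaf is ambiguous with probability at least $1/2$. Fix an outcome in which at least half the leaves are ambiguous.

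Keep the center's fields, and move every leaf to its largest consistent grid point, or every leaf to its smallest. Both inputs produce the same output. At all non-leaf nodes their values satisfy $z^+\ge0\ge z^-$, so concavity gives $f(z^+)-f(z^-)\ge f(z^+-z^-)$. The gap $z^+-z^-$ is at least $c/L$ on a set $S$ containing at least half the nodes at height one. Hence $z_o^+-z_o^-\ge H_{h-1}(t\mathbf 1_S)$ for all $0\le t\le c/L$.

For inputs in $[0,t]$, the values $i$ levels higher are at most $t(k\theta)^i$. Take $t=c_0(k\theta)^{1-h}$ with $c_0$ small. Lemma 10(a) then gives $H_{h-1}(t\mathbf 1_S)\ge c_0/4$. If $\varepsilon<c_0/8$, correctness forces $t>c/L$, and so $L\ge c\,n^\gamma$. □

### 7.4 Beyond the Kesten–Stigum Threshold

**Theorem 12.** *If $\gamma>1/2$ and $\varepsilon<\varepsilon_0(k,\theta)$, then $b_{\rm rand}\ge(\gamma-\frac12-o(1))\log_2n$.*

*Proof.* Put $\eta=\alpha(k\theta^2)^{-m/2}$, where $\alpha\le1/2$ is a constant chosen below. In Lemma 10(c), let $\nu_0$ be uniform on $\{\pm\eta\}$ and let $\nu_1$ be the point mass at $\eta$. By symmetry $M(0)=0$.

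Fix one input anywhere in $[-\eta,\eta]$ and draw the others from $\nu_0$. The ancestor $i$ levels above that input has mean at most $\eta\theta^i$ in modulus, and variance at most $\eta^2(k\theta^2)^i$. Since $k\theta^2>1$, the second moments along the path sum to at most $C\alpha^2$. For small $\alpha$, Lemma 10(a) gives $E[\partial_vH_m]\ge\theta^m/2$. Integrating over the fixed input and summing over $v$, we get $M'(0)\ge\eta(k\theta)^m/2$.

Take

$$\lambda=\frac{c_1}{\eta(k\theta)^m}=\frac{c_1}{\alpha k^{m/2}},$$

which is at most $1/2$ for large $m$. Then $M(\lambda)\ge c_1/2-Cc_1^2\ge c_1/4$, for a small $c_1$ that does not depend on $\alpha$. The variance of $H_m$ is at most $\alpha^2$. Choose $\alpha$ so that $H_m\ge c_1/8$ with probability at least $0.9$.

If $\varepsilon<c_1/8$, the observer of Theorem 9 outputs a positive number with probability at least $0.8$. Under the law of $-\xi$, it outputs a negative number with probability at least $0.8$. Its two views are thus at total variation distance at least $0.6$. Their KL-divergence is at most $3k^m\rho\lambda^2=3\rho c_1^2/\alpha^2$, so Pinsker's inequality gives $\rho\ge c$. By (9),

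$$L^{R/(R-2)}\ge c_r\,n^{\gamma-1/2}$$

for some $c_r>0$. This holds for each fixed $r$, and $R/(R-2)\to1$ as $r\to\infty$. □

### 7.5 Beyond the Uniqueness Threshold

Below the Kesten–Stigum threshold, independent fluctuations die out. We instead use a bias that comes from a high-order interaction among the inputs.

**Lemma 13.** *Let $l\ge1$ and $J=2k^{l-1}-1$. There are a set $S$ of $J$ inputs of $H_l$, a number $0<\eta\le(k\theta)^{-l}/2$, and a sign $\varsigma$ with the following property. If $\xi$ vanishes off $S$, and on $S$ is uniform among the vectors in $\{\pm\eta\}^S$ whose signs have product $\varsigma$, then*

$$E[\tanh H_l(\xi)]\ge e^{-CJ}.$$

*Proof.* Put $W=(k\theta)^l$, and regard $Y=\tanh H_l$ as a function of the variables $y_v=\tanh\xi_v$. It is built from multiplications by $\theta$ and the operation $(s+t)/(1+st)$. If complex inputs to one level have a small modulus at most $t$, its output has modulus at most $k\theta t(1+Ct^2)$. By induction, $Y$ is holomorphic and bounded by one on the polydisc $|y_v|\le c_2/W$, for a small constant $c_2$.

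The function $Y(\mathrm iy)/\mathrm i$ is built in the same way from $(s+t)/(1-st)$. This operation has nonnegative Taylor coefficients, and the monomials $s$, $t$ and $s^{j+1}t^j$ have coefficient one. Let $j=k^{l-1}-1$. Let $S$ consist of all $j+1$ inputs below the first child of the root, together with $j$ inputs below the second. Keep only linear terms below the root, and only $s^{j+1}t^j$ at the root. This shows that the coefficient of $\prod_{v\in S}y_v$ in $Y$ has modulus at least

$$(j+1)!\,j!\,\theta^{lJ}\ge\Big(\frac{J\theta^l}{2e}\Big)^J\ge\Big(\frac W{2ek}\Big)^J.$$

Set the inputs outside $S$ to zero, and define

$$g(w)=2^{-J}\sum_{\sigma\in\{\pm1\}^S}\Big(\prod_{v\in S}\sigma_v\Big)Y(c_2w\sigma/W).$$

This function is odd, holomorphic and bounded by one on the unit disc. The only monomial of degree $J$ that survives the average is $\prod_{v\in S}y_v$. So the $J$th Taylor coefficient of $g$ has modulus at least $c^J$, and Cauchy's estimate gives $\max_{|w|=1/2}|g|\ge(c/2)^J$.

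The two-constants theorem (Ransford, 1995), applied to the unit disc slit along $[-\frac12,\frac12]$, provides an absolute constant $\alpha_0>0$ with

$$\max_{|w|=1/2}|g|\le\Big(\max_{[-1/2,1/2]}|g|\Big)^{\alpha_0}.$$

Hence $|g(w)|\ge e^{-CJ}$ for some $w\in(0,\frac12]$. Take $\eta=\operatorname{artanh}(c_2w/W)$. Since $J$ is odd, reversing all signs exchanges the two parity classes, and it also negates $Y$. The means of $Y$ over the two classes are therefore $g(w)$ and $-g(w)$. Choose the class with positive mean. □

**Theorem 14.** *If $\gamma>0$ and $\varepsilon<\varepsilon_0(k,\theta)$, then $b_{\rm rand}\ge(\gamma-o(1))\log_2\log n$.*

*Proof.* Write $m=l+m_1+m_2$, with the three terms chosen below. Group the inputs of $H_m$ into *blocks*, one for each subtree of height $l$. Independently, make each block *active* with probability $\lambda$. An active block has the law of Lemma 13, and an inactive block is zero. Let $\mu=e^{-CJ}$ be the bound in that lemma. The value at the top of a block has modulus at most $\eta(k\theta)^l\le1/2$.

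Consider a node $m_1$ levels above the tops of the blocks, and let $M(\lambda)$ be its mean, so that $M(0)=0$. The $m_1$-fold iterate of $f$ is $\operatorname{artanh}(\theta^{m_1}\tanh z)$. Therefore

$$M'(0)=k^{m_1}E\big[\operatorname{artanh}(\theta^{m_1}\tanh H_l)\big]\ge(k\theta)^{m_1}(\mu-C\theta^{2m_1}).$$

Our choices will ensure $C\theta^{2m_1}\le\mu/2$. Take $\lambda=c_3\mu(k\theta)^{-m_1}$ with $c_3$ small, and put $\zeta=c_3\mu^2/8$. By Lemma 10, the node has mean at least $c_3\mu^2/2-Cc_3^2\mu^2\ge2\zeta$, and variance at most $\lambda(k\theta^2)^{m_1}\le\theta^{m_1}$.

The increasing map $z\mapsto kf(z)$ has slope $k\theta>1$ at zero. So there is a constant $z_*>0$ such that some number $m_2=O(J)$ of iterations carries $\zeta$ to at least $z_*$. If all $k^{m_2}$ nodes at depth $m_2$ have value at least $\zeta$, then $H_m\ge z_*$. By Chebyshev's inequality, and since $l+m_2=O(J)$,

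$$P(H_m<z_*)\le k^{m_2}\theta^{m_1}/\zeta^2\le e^{CJ}\theta^m.$$

Choose the largest $l$ with $J\le c_4m$, for a small constant $c_4$. Then $J$ is of order $\log n$, and $m_1\ge m/2$. The condition $C\theta^{2m_1}\le\mu/2$ holds for large $m$, and the probability above tends to zero.

If $\varepsilon<z_*$, it follows as before that the observer's views of $\xi$ and $-\xi$ are at total variation distance at least $0.6$. These two laws differ only in the parity of the active blocks. Under either parity, any $J-1$ signs of a block are independent and uniform. The views can thus be coupled to agree unless all $J$ signs of some block are visible. There are at most $n$ blocks, so

$$n\rho^J\ge0.6.$$

Since $J$ is of order $\log n$, this gives $\rho\ge c$. By (9) and the bound on $\eta$,

$$L^{R/(R-2)}\ge c_r(k\theta)^l=c_r(k^l)^\gamma\ge c_r'(\log n)^\gamma.$$

Let $r\to\infty$. □

Theorems 11, 12 and 14 complete the proof of Theorem 1.

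### 7.6 Consequences for Loopy Belief Propagation

**Corollary 15.** *Consider the Ising model with edge strength $\theta$ and fields in $[-1,1]$, on a $(k+1)$-regular graph of girth greater than $2T$. A synchronous algorithm runs for $T$ rounds and sends $b$ bits per directed edge in each round. Each node must estimate its value $z_t^T$ under exact loopy BP within $\varepsilon$, with probability at least $0.9$ per node. The least possible $b$, with and without shared randomness, obeys the table of Theorem 1 with $n=k^T$.*

*Proof.* The messages that influence $z_t^T$ form a tree of depth $T$. For the upper bounds, use the quantizers of Section 6 with fresh lattices. Each of the $k+1$ messages entering $t$ comes from a $k$-ary tree, and Theorem 7 and (4) show that its error tends to zero in probability. The deterministic bound carries over in the same way.

For the lower bounds, set the fields to zero outside $t$ and $k$ of its branches. A node at depth $T$ can influence the output at $t$ only through the message it sends to its parent in the first round. The algorithm is therefore a protocol between a center and the leaves, with $b$ bits per leaf. This is the class to which the proofs of this section apply. □

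## 8. Conclusions and Future Directions

The two error analyses of Ihler et al. (2005) correspond to two thresholds in the cost of distributed inference on Ising trees. A bounded word length suffices when $k\theta<1$, and fails for every protocol when $k\theta>1$. Randomization reduces the word length from order $\log n$ to order $\log\log n$ up to $k\theta^2=1$, and saves only a constant factor beyond it. In the three open regimes, a single pass of suitably rounded BP has the optimal order of growth, and it has the optimal leading constant wherever the word length grows.

Several questions remain. We have not determined the word length at $\gamma=0$, or the leading constant at $\gamma=1/2$. Our lower bounds use real-valued fields and a fixed budget on each edge, so the cost may differ for discrete observations or for expected code length. The upper bounds use shared randomness and exact local arithmetic. Theorem 5 holds for all graphs and finite alphabets, but we have matching lower bounds only for binary models on regular trees and regular graphs of large girth. Finally, its proof uses only holomorphy and bounds on derivatives, so isotropic rounding may be useful in other nonlinear computations.

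## Appendix A. Proof of Lemma 8

We use the following theorem of Hörmander (1973). Let $g$ be smooth and compactly supported on $\mathbb R^R\times\mathbb R^R$. Let $\phi$ be real and smooth, with $\det(\partial^2\phi/\partial x\,\partial y)\ne0$ on the support of $g$. Then for real $\omega\ne0$ and $u\in L^2(\mathbb R^R)$,

$$\Big\|\int e^{\mathrm i\omega\phi(x,y)}g(x,y)u(x)\,dx\Big\|_{L^2(dy)}\le C_{\phi,g}\,|\omega|^{-R/2}\|u\|_{L^2}. \tag{10}$$

We take $\phi(x,y)=\Phi(x+y)$ and $g(x,y)=p(x)p(y)$.

There are at most $L^R$ tuples $\tau$. The inputs that produce $\tau$ form a product set, given by $x\in A_\tau\subseteq Q$ and $(y,a)\in B_\tau$. For fixed $(y,a)$, the sets $A_\tau$ with $(y,a)\in B_\tau$ partition $Q$. Let $\varphi_{\tau,y}$ be the density of $\Phi(x+y)$ on the event $x\in A_\tau$, which exists because $\partial_1\Phi>0$. When $\xi$ is planted, the density of $(y,a,\tau)$ is

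$$p(y)\,\mathbf 1_{B_\tau}(y,a)\,\varphi_{\tau,y}(\xi-a),\qquad a\in[-1,1]. \tag{11}$$

We bound the $L^1$ distance between these densities at $\xi<\xi'$.

Fix a Schwartz function $\chi$ whose Fourier transform takes values in $[0,1]$ and equals one on $[-1,1]$. For $\Omega\ge1$, put $\chi_\Omega(t)=\Omega\chi(\Omega t)$. Split $\varphi_{\tau,y}$ into the low-frequency part $\chi_\Omega*\varphi_{\tau,y}$ and the remainder.

Between the arguments $\xi-a$ and $\xi'-a$, the low-frequency part changes by at most

$$\int_\xi^{\xi'}\big(|\chi_\Omega'|*\varphi_{\tau,y}\big)(t-a)\,dt.$$

Summing over the $\tau$ with $(y,a)\in B_\tau$ replaces $\varphi_{\tau,y}$ by the full density of $\Phi(x+y)$, which does not depend on $a$. Integrating over $a$ and against $p(y)$ then bounds this contribution by

$$|\xi-\xi'|\,\Omega\,\|\chi'\|_{L^1}. \tag{12}$$

By Fourier inversion, for almost every $a$ the remainder changes by at most

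$$|\xi-\xi'|\int_{|\omega|>\Omega}|\omega|\,|\hat\varphi_{\tau,y}(\omega)|\,d\omega,\qquad\text{where}\quad\hat\varphi_{\tau,y}(\omega)=\int_{A_\tau}e^{\mathrm i\omega\Phi(x+y)}p(x)\,dx.$$

Fix $a$ and $\omega$, and let $B_{\tau,a}=\{y\in Q:(y,a)\in B_\tau\}$. The sets $A_\tau\times B_{\tau,a}$ partition $Q\times Q$. Write $|\cdot|$ for Lebesgue measure. By (10) and two applications of the Cauchy–Schwarz inequality,

$$\sum_\tau\int_{B_{\tau,a}}p(y)\,|\hat\varphi_{\tau,y}(\omega)|\,dy\le C_r|\omega|^{-R/2}\sum_\tau|A_\tau|^{1/2}|B_{\tau,a}|^{1/2}\le C_r|\omega|^{-R/2}L^{R/2}|Q|.$$

Since $R\ge8$, the integral over $\omega$ converges. After integrating over $a\in[-1,1]$, the remainder contributes at most

$$C_r\,|\xi-\xi'|\,L^{R/2}\,\Omega^{2-R/2}. \tag{13}$$

Take $\Omega=L^{R/(R-2)}$. Both (12) and (13) are then at most $C_r|\xi-\xi'|L^{R/(R-2)}$, after enlarging $C_r$. □
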